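# The Exchange Rate Between Task-Global and Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-global differential privacy hides each record of a task from the meta-learner, while local differential privacy hides the task's whole dataset. We determine the worst-case cost of replacing the first guarantee by the second. Consider any interactive $\varepsilon$-task-global protocol with $m$ records per task, run on tasks whose distributions are within total variation $\nu$ of each other. We show that a locally private protocol with $k\ge m$ records per task can reproduce its output distribution using
$$\exp\big(O(\varepsilon m\nu+\varepsilon^2m^2/k)\big)$$
tasks, times a polynomial in the original communication. The exponent is optimal up to a constant factor in all four parameters. Thus, even for identical tasks, the two notions are exponentially separated at equal sample sizes, and they become polynomially comparable only when the number of records is essentially squared. For approximate privacy, the quadratic threshold persists for records of polynomial length. We construct a problem that one task solves privately from $m$ records, although every fixed statistic of $m^{1.99}$ records is almost uncorrelated with the instance.

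## 1 Introduction

In meta-learning and federated learning, many task-owners send messages to a meta-learner whom they need not trust. Li, Khodak, Caldas and Talwalkar (2020) classified the forms of differential privacy (DP) available here. Two of them are enforced by the task-owner: *local DP* protects its entire dataset, and *task-global DP* protects one record at a time. Li et al. argued for the second. They gave a task-global algorithm for convex problems and found it much more accurate in experiments than a local baseline.

That comparison concerns two particular algorithms. It leaves open whether the gap belongs to the privacy notions themselves, and whether more tasks or more records could buy back the stronger guarantee. We answer both questions for general protocols. The answer is governed by one quantity,
$$\Gamma=\varepsilon m\nu+\frac{\varepsilon^2m^2}{k}.\tag{1}$$
Here $m$ and $k$ are the numbers of records per task in the task-global and local protocols, and $\nu$ measures how much tasks differ.

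Our contributions are the following.

1. We convert any task-global protocol with $B$ bits of communication into a local protocol with $\mathrm{poly}(B)\,e^{O(\Gamma)}$ tasks (Theorem 3.1). The original may revisit tasks adaptively and may satisfy only approximate DP. In the new protocol each task sends one bit.
2. We prove that $e^{\Omega(\Gamma)}$ tasks are necessary, even if the original protocol is pure and non-interactive and the local one is fully interactive (Theorem 4.1).
3. We prove the lower bound $\exp(\tilde\Omega(\varepsilon^2m^2/k))$ for identical tasks whose records have only $\mathrm{poly}(m)$ bits (Theorem 4.2). Allowing overhead polynomial in the record length therefore does not remove the quadratic threshold for approximate DP.

### 1.1 Related Work

**Rates for specific problems.** Task-global DP has also been studied as inter-silo record-level DP (Lowy and Razaviyayn, 2023) and silo-specific sample-level DP (Liu et al., 2022). Local DP for whole datasets is often called user-level local DP. Its rates have been studied for distribution estimation, convex optimization and mean estimation (Acharya et al., 2023; Bassily and Sun, 2023; Kent et al., 2024). Aliakbarpour et al. (2024) separate models of private meta-learning that have a trusted curator.

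**Generic conversions.** Ghazi et al. (2021) use correlated sampling to obtain user-level local learners when each user has enough data to learn alone. Bun et al. (2023) convert a DP algorithm into a replicable one with nearly quadratically more samples. Together these ideas cover one corner of Theorem 3.1: identical tasks, one message, and $k$ above roughly $m^2$. Ghazi et al. (2023) handle few samples per user, with a trusted curator. Our simulation borrows the bit-by-bit approach of Steinhardt et al. (2016). Its analysis uses a variant of the max-information bounds of Dwork et al. (2015) and Rogers et al. (2016).

**Separations.** Kasiviswanathan et al. (2011) relate local DP to statistical queries and show that parities are hard for it. Our bound for the term $\varepsilon m\nu$ adapts their example. Feldman and Ghazi (2017) separate local protocols with $k$ and $k+1$ records per user exponentially, which is why we assume $k\ge m$.

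Quadratic gaps between privacy and replicability are known for marginals (Bun et al., 2023) and for selection (arXiv:2612.46744). They do not imply our bounds, because a local protocol can combine partial information from many tasks. Marginals, for instance, need only polynomially many tasks with one record each. Our information inequality is in the line of Braverman et al. (2016), Ullman (2018) and Duchi and Rogers (2019). Skewed product priors for selection appear in Steinke and Ullman (2017).

## 2 Privacy for Protocols Over Tasks

### 2.1 Tasks and Protocols

A task is a distribution $P$ over records, drawn from a meta-distribution $\mathcal Q$. Its owner holds i.i.d. records from $P$, and different tasks are independent. We call $\mathcal Q$ **$\nu$-similar** if any two distributions in its support are within total variation $\nu$. So $\nu=0$ means identical tasks, and $\nu=1$ imposes no restriction. This measure differs from the parameter variance used by Li et al.

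In a protocol, public coins and the messages so far determine which task speaks next. That task's message may depend on its data, its private coins and the history. Messages are discrete, and tasks may speak many times. The output, such as a meta-initialization, is a function of the transcript and the public coins.

A *problem* is a family of meta-distributions, each with a set of acceptable outputs. Success probabilities are worst-case over the family.

### 2.2 Threat Models

The adversary sees the whole transcript. Fix the public coins, a task $t$ and the other tasks' datasets. Let $M(\cdot\mid D)$ be the law of the transcript when task $t$ holds $D$. We require the following for every such choice.

- **$(\varepsilon,\delta)$-task-global DP:** $M(E\mid D)\le e^\varepsilon M(E\mid D')+\delta$ for all events $E$ and all $D,D'$ differing in one record.
- **$\varepsilon_0$-local DP:** $M(E\mid D)\le e^{\varepsilon_0}M(E\mid D')$ for all $E,D,D'$.
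- **$\varepsilon_0$-Rényi-local DP:** $\sum_\tau M(\tau\mid D)^2/M(\tau\mid D')\le e^{\varepsilon_0}$ for all $D,D'$.

Our algorithm achieves local DP. Our lower bounds hold under the weaker Rényi condition, which also covers concentrated DP.

### 2.3 Single-Task Tools

We use composition, post-processing and the Laplace mechanism, along with three standard facts (Dwork and Roth, 2014; Balle et al., 2018).

- Choosing $h$ with probability proportional to $e^{\varepsilon s_h/2}$ is $\varepsilon$-DP if each score $s_h$ has sensitivity 1. This is the exponential mechanism.
- For $\varepsilon<1$, adding $\mathcal N(0,\sigma^2I)$ to two vectors at distance at most $\Delta$ makes them $(\varepsilon,\delta)$-indistinguishable if $\sigma>\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon$.
- Running an $(\varepsilon,\delta)$-DP mechanism on a random $p$-fraction of the records, sampled without replacement, is $(\log(1+p(e^\varepsilon-1)),\,p\delta)$-DP.

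## 3 Locally Private Simulation

### 3.1 Algorithm

Let $\Pi$ be a task-global protocol with $m$ records per task. By padding, assume it has at most $B$ tasks and sends exactly $B$ bits. Fix its public coins. Extend $\Pi$ to datasets of size $k\ge m$ by having each task privately choose a random ordered subsample of $m$ records at the start. This leaves the law of the transcript unchanged.

For a prefix $\sigma$, let $f_t(\sigma,D)$ be the probability that task $t$, holding $D$, sends its bits of $\sigma$ when the other tasks send theirs. This is a known function. Let $\mu=\mathbb E_{P\sim\mathcal Q}P^k$ and $z_t(\sigma)=\mathbb E_{D\sim\mu}f_t(\sigma,D)$. Then
$$\Pr[\sigma\mid D_1,D_2,\dots]=\prod_tf_t(\sigma,D_t),\qquad \Pr[\sigma]=\prod_tz_t(\sigma).\tag{2}$$
If $t$ speaks next, its bit is $b$ with probability $z_t(\sigma b)/z_t(\sigma)$. Both terms of this ratio can be exponentially small, so the algorithm rescales by a running estimate of the denominator.

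> **Algorithm 1** (clipping level $U$, batch size $n$)
>
> Start with $\sigma$ empty and $\hat z_t=1$ for all $t$. Repeat $B$ times:
>
> 1. Let $t$ be the next speaker. For $b\in\{0,1\}$ define $g_b(D)=\min\{f_t(\sigma b,D)/\hat z_t,\ 2U\}$.
> 2. For each $b$, ask $n$ fresh tasks to draw a bit with mean $g_b(D)/(2U)$ and send it by $\varepsilon_0$-randomized response. Let $\hat a_b$ be the positive part of the resulting unbiased estimate of $\mathbb E_\mu g_b$.
> 3. Set $\hat p_b=\hat a_b/(\hat a_0+\hat a_1)$, or $1/2$ if the denominator vanishes. Draw $b\sim\hat p$ and update $\sigma\leftarrow\sigma b$, $\hat z_t\leftarrow\hat z_t\hat p_b$.
>
> **Result:** the simulated transcript $\sigma$.

### 3.2 Privacy Guarantees

Each task sends one bit by randomized response. Algorithm 1 is therefore $\varepsilon_0$-local on all inputs, whether or not the tasks are similar.

### 3.3 Learning Guarantees

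The cost depends on the likelihood ratio $f_t(\sigma,D)/z_t(\sigma)$, which has two sources of variation. Changing the task changes about $m\nu$ of the subsampled records, which contributes a factor $e^{O(\varepsilon m\nu)}$. Within a task, each of the $k$ records affects the ratio by about $\varepsilon m/k$. These effects add in squares and contribute $e^{O(\varepsilon^2m^2/k)}$. Appendix A makes this precise.

**Theorem 3.1.** *Let $\varepsilon,\varepsilon_0,\gamma\in(0,1]$, $\nu\in[0,1]$ and $k\ge m$. Let $\Pi$ be an $(\varepsilon,\delta)$-task-global protocol as above, with*
$$\delta\le\frac{\gamma^2e^{-2\varepsilon m\nu}}{2000\,mB^4}.$$
*For suitable $U$ and $n$, Algorithm 1 is $\varepsilon_0$-local and uses*
$$O\!\left(\frac{B^{13}\log(2B/\gamma)}{\gamma^6\varepsilon_0^2}\right)\cdot\exp\!\left(4\varepsilon m\nu+\frac{8\varepsilon^2m^2}{k}\right)$$
*tasks with $k$ records each. For every $\nu$-similar $\mathcal Q$, its output is within total variation $\gamma$ of the transcript of $\Pi$.*

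No assumption is made on the learning problem or the record space. For losses in $[0,1]$, any bound on the expected transfer risk of $\Pi$ carries over with an additive $\gamma$.

## 4 Separation Results

Both terms of the exponent are necessary. Below, $c$ and $C$ are positive absolute constants.

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$, $\nu\in[0,1]$ and $k\ge m$ satisfy $\Gamma\ge C$. There is a problem over $\nu$-similar meta-distributions such that:*

1. *A non-interactive $(\varepsilon,0)$-task-global protocol solves it with probability $0.9$, using $O(m)$ tasks, $m$ records per task and $O(m^2)$ bits.*
2. *Every $\varepsilon_0$-Rényi-local protocol with $k$ records per task that solves it with probability $1/2$ uses at least $\exp(c\Gamma-\varepsilon_0)$ tasks.*

Combining the two theorems locates the boundary of polynomial simulation.

**Corollary 4.1.** *Fix $\varepsilon_0\in(0,1]$ and let $k\ge m$. All pure $\varepsilon$-task-global protocols with $\mathrm{poly}(m)$ tasks and bits can be simulated on $\nu$-similar tasks, to total variation $0.1$, by $\varepsilon_0$-local protocols with $\mathrm{poly}(m)$ tasks if and only if*
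$$\nu=O\!\left(\frac{\log m}{\varepsilon m}\right)\quad\text{and}\quad k=\Omega\!\left(\frac{\varepsilon^2m^2}{\log m}\right).$$

| Tasks | Records per local task | Local tasks needed, up to polynomial factors |
|---|---|---|
| Identical | $m$ | $\exp\Theta(\varepsilon^2m)$ |
| Identical | $k\ge m$ | $\exp\Theta(\varepsilon^2m^2/k)$ |
| $\nu$-similar | Arbitrarily many | $\exp\Theta(\varepsilon m\nu)$ |
| Unrestricted | Any $k\ge m$ | $\exp\Theta(\varepsilon m)$ |

*Table 1: Worst-case cost of replacing task-global DP by local DP.*

Our example for the term $\varepsilon^2m^2/k$ has exponentially long records. One might hope to avoid the quadratic threshold by allowing overhead polynomial in the record length. The next theorem rules this out for approximate DP.

**Theorem 4.2.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, $k\ge m$ and $\Lambda=\log(k/\delta)$. Suppose $\varepsilon^2m^2/(k\Lambda^5)\ge C$. There is a problem with identical tasks, whose records and answers have $O(m^3\log m)$ bits, such that:*

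1. *A single task with $m$ records solves it with probability $0.9$ under $(\varepsilon,\delta)$-DP.*
2. *Every $\varepsilon_0$-Rényi-local protocol with $k$ records per task that solves it with probability $1/2$ uses at least $\exp\big(c\,\varepsilon^2m^2/(k\Lambda^5)-\varepsilon_0\big)$ tasks.*

The instance is a hidden labeling of $\mathbb Z^r$, with $r\approx\varepsilon^2m^2$. A record describes the labels in a randomly shifted box, without stating the shift. The goal is to name a label that most records contain. A task-global learner aligns its boxes and releases the label at a noisy average position.

A task with $k$ records can align them too, but its position remains slightly uncertain in each direction. We choose the labeling so that every statistic of the records loses correlation in a constant fraction of the $r$ directions, and these losses multiply.

In particular, Lemma C.3 shows that any fixed $[-1,1]$-valued function of $k$ records, evaluated on two independent samples from the same random instance, has covariance $\exp(-\tilde\Omega(\varepsilon^2m^2/k))$. Below the quadratic threshold, not even one balanced bit can be replicated with noticeable advantage.

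**Approximate local DP.** Both lower bounds extend to $(\varepsilon_0,\delta_0)$-local protocols with success probability $2/3$ in which each of $N$ tasks speaks once and $N\delta_0\le1/6$. This uses a standard reduction. For each randomizer $R$, fix an input $D_0$, and move at most $\delta_0$ mass of each $R(D)$ so that it lies between $e^{-\varepsilon_0}R(D_0)$ and $e^{\varepsilon_0}R(D_0)$. The resulting protocol is $2\varepsilon_0$-local and succeeds with probability at least $1/2$.

## 5 Conclusions

In the worst case, the relaxation from local to task-global DP is worth a factor $\exp\Theta(\varepsilon m\nu+\varepsilon^2m^2/k)$ in the number of tasks, up to polynomial terms. Extra records remove the second term of the exponent at a quadratic price, and they cannot remove the first. Particular problems may have much smaller gaps.

Our results concern data rather than running time, and we have not optimized the polynomial in Theorem 3.1. We leave open whether Theorem 4.2 holds with $\delta=0$.

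## A Proofs of the Simulation Guarantee

**Setting A.1.** We use the notation of Section 3.1, with public coins fixed. The subsampled protocol is $(\varepsilon',\delta')$-task-global for $\varepsilon'=2\varepsilon m/k$ and $\delta'=\delta m/k$. Put
$$A=e^{2\varepsilon m\nu},\qquad K=Ae^{k\varepsilon'^2},\qquad \mathrm{ex}_t(\sigma)=\mathbb E_{D\sim\mu}\left(\frac{f_t(\sigma,D)}{z_t(\sigma)}-U\right)_+ .$$

**Lemma A.1.** *Fix $t$ and $j$, and let $\sigma$ be the first $j$ bits of the true transcript. Then $\mathbb E\,\mathrm{ex}_t(\sigma)\le K/U+5m\delta A$.*

*Proof.* Let $M(\sigma)$ be the law of $\sigma$. Let $M(\sigma\mid P)$ and $M(\sigma\mid D)$ be its laws given task $t$'s distribution and dataset. These average over the other tasks, which preserves DP. By (2), $f_t/z_t=uv$ almost surely, where
$$u=\frac{M(\sigma\mid P)}{M(\sigma)},\qquad v=\frac{M(\sigma\mid D)}{M(\sigma\mid P)}.$$
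Ratios with zero denominator are set to 1.

*Variation between tasks.* For $P,P'$ in the support of $\mathcal Q$, write $P=(1-\nu)S_0+\nu S_1$ and $P'=(1-\nu)S_0+\nu S_2$ for distributions $S_i$. Change the laws of the $m$ subsampled records from $P$ to $P'$ one at a time.

Fix an event $E$ and one such step. Let $q_i$ be the probability of $E$ when the changing record has law $S_i$. Let $p,p'$ be its probabilities before and after the step. Privacy gives $q_1\le e^\varepsilon\min(q_0,q_2)+\delta$, and $\min(q_0,q_2)\le p'$. Hence
$$p-p'=\nu(q_1-q_2)\le\nu\big((e^\varepsilon-1)p'+\delta\big),$$
so $p\le e^{2\varepsilon\nu}p'+\delta$. Iterating and averaging over $P'$ gives $M(E\mid P)\le A\,M(E)+m\delta A$. Therefore
$$\mathbb E_{\sigma\sim M}(u-A)_+\le m\delta A.\tag{3}$$

*Variation within a task.* Fix $P$ and let $D=(x_1,\dots,x_k)\sim P^k$. Let $M_i$ be the law of $\sigma$ given $P$ and $x_1,\dots,x_i$. Set $r_i=M_i(\sigma)/M_{i-1}(\sigma)$. Then $\mathbb E_{x_i}r_i=1$ and $v=\prod_ir_i$ almost surely.

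The laws $M_i$ and $M_{i-1}$ are $(\varepsilon',\delta')$-indistinguishable. If $\bar r_i$ denotes $r_i$ clipped to $[e^{-\varepsilon'},e^{\varepsilon'}]$, it follows that
$$\sum_\sigma M_{i-1}(\sigma)|r_i-\bar r_i|\le2\delta'.$$
Let $s_i=\bar r_i/\mathbb E_{x_i}\bar r_i$ and $\tilde v=\prod_is_i$. Since $\mathbb E_{x_i}|s_i-\bar r_i|=|1-\mathbb E_{x_i}\bar r_i|$, we have $\mathbb E_{x_i}|s_i-r_i|\le2\,\mathbb E_{x_i}|r_i-\bar r_i|$. Now telescope:
$$v-\tilde v=\sum_ir_1\cdots r_{i-1}(r_i-s_i)s_{i+1}\cdots s_k.$$
Each $s_l$ has conditional mean 1, so
$$\sum_\sigma M_0(\sigma)\,\mathbb E_D|v-\tilde v|\le4k\delta'=4m\delta.$$

A variable of mean 1 in $[a,b]$ has second moment at most $a+b-ab$. When $b=e^{2\varepsilon'}a$, this is at most $\cosh^2\varepsilon'\le e^{\varepsilon'^2}$. Thus $\mathbb E_D\tilde v^2\le e^{k\varepsilon'^2}$. Using $(v-y)_+\le|v-\tilde v|+\tilde v^2/y$ with $y=U/A$, we get
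$$\sum_\sigma M(\sigma\mid P)\,\mathbb E_D(v-U/A)_+\le4m\delta+K/U.\tag{4}$$

Finally, $(uv-U)_+\le(u-A)_+\,v+u\,(v-U/A)_+$. Take expectations with $\sigma\sim M$ independent of $(P,D)$, and apply (3), (4) and $\mathbb E_Dv=1$. ∎

**Proof of Theorem 3.1.** Set
$$\eta=\frac\gamma{8B},\qquad \zeta=\frac\eta{14B},\qquad U=\frac{8B^2K}{\gamma\zeta}.$$
Generate the true transcript alongside the simulation. While the prefixes agree, couple their next bits maximally, given the estimates. Consider three bad events.

- Some true bit has conditional probability below $\eta$. This has probability at most $B\eta=\gamma/8$.
- Some proper prefix $\sigma$ of the true transcript has $\mathrm{ex}_t(\sigma)>\zeta$ for some $t$. By Lemma A.1 and Markov's inequality, this has probability at most $B^2(K/U+5m\delta A)/\zeta\le\gamma/8+0.28\gamma$.
- Some $\hat a_b$ differs from $\mathbb E_\mu g_b$ by more than $\zeta$. By Hoeffding's inequality, this has probability at most $\gamma/4$ for a suitable $n=O(U^2\zeta^{-2}\varepsilon_0^{-2}\log(2B/\gamma))$.

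Suppose the prefixes agree, no bad event has occurred, and $\hat z_t/z_t(\sigma)\in[1/2,2]$. Let $a_b=z_t(\sigma b)/\hat z_t$. Then $a_0+a_1\ge1/2$, and the true conditional probability is $p_b=a_b/(a_0+a_1)$.

Since $f_t(\sigma b,D)/\hat z_t\le2f_t(\sigma,D)/z_t(\sigma)$, clipping changes the mean by at most $2\,\mathrm{ex}_t(\sigma)\le2\zeta$. Hence $|\hat a_b-a_b|\le3\zeta$, and
$$|\hat p_b-p_b|\le\frac{3\zeta}{\hat a_0+\hat a_1}\le\frac{3\zeta}{1/2-6\zeta}\le7\zeta.$$
If the common next bit has $p_b\ge\eta$, then $\hat z_t/z_t$ is multiplied by a factor within $1\pm1/(2B)$. Any product of at most $B$ such factors lies in $[1/2,2]$, so the assumption on $\hat z_t/z_t$ holds by induction.

Coupling failures therefore add at most $7\zeta B\le\gamma/16$. The total failure probability is below $\gamma$. The algorithm uses $2Bn$ tasks, which is the stated number. ∎

## B Proof That the Exponent Is Optimal

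**Setting B.1.** Fix an $\varepsilon_0$-Rényi-local protocol with $N$ tasks. Let $\mu$ and $\mu_h\ll\mu$ be laws of a dataset, and let $\rho$ be a finite measure on the indices $h$. Assume that for every bounded $g$,
$$\int(\mathbb E_{\mu_h}g-\mathbb E_\mu g)^2\,d\rho(h)\le\lambda\operatorname{Var}_\mu g.\tag{5}$$
Let $\mathbb P_0$ and $\mathbb P_h$ be the laws of the transcript and public coins when datasets are i.i.d. from $\mu$ and $\mu_h$.

**Lemma B.1.** *For any events $E_h$,*
$$\int\mathbb P_h(E_h)\,d\rho\le2\int\mathbb P_0(E_h)\,d\rho+22Ne^{\varepsilon_0}\lambda.$$

*Proof.* We may condition on the public coins. Factor the transcript law as in (2), and put $w_t(\tau,D)=f_t(\tau,D)/z_t(\tau)$. Privacy and joint convexity of $(a,b)\mapsto a^2/b$ give
$$\mathbb E_{\tau\sim\mathbb P_0}\operatorname{Var}_\mu w_t(\tau,\cdot)\le e^{\varepsilon_0}.$$

Fix $h$ and let $a_t=\mathbb E_{\mu_h}w_t(\tau,\cdot)-1$. For any set $S$ of tasks, $\prod_{t\in S}(1+a_t)$ is the likelihood ratio obtained by switching those tasks to $\mu_h$. So under $\mathbb P_0$ the $a_t$ have mean zero and are pairwise uncorrelated. Let $s_h=\sum_t\mathbb E_0a_t^2$. By (5), $\int s_h\,d\rho\le Ne^{\varepsilon_0}\lambda$.

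Let $G$ be the event that all $a_t\ge-1/2$. Then $\mathbb P_0(G^c)\le4s_h$. On $G$, the inequalities $e^x\ge1+x$ and $\log(1+a)\ge a-a^2$ give
$$\prod_t\sqrt{1+a_t}\ge1+\tfrac12\sum_t(a_t-a_t^2).$$
By Cauchy–Schwarz, $|\mathbb E_0\mathbf 1_G\sum_ta_t|=|\mathbb E_0\mathbf 1_{G^c}\sum_ta_t|\le2s_h$. Consequently $\mathbb E_0\prod_t\sqrt{1+a_t}\ge1-5.5s_h$, that is,
$$\big\|\sqrt{\mathbb P_h}-\sqrt{\mathbb P_0}\big\|_2^2\le11s_h.$$
The triangle inequality on $E_h$ gives $\mathbb P_h(E_h)\le2\mathbb P_0(E_h)+22s_h$. Integrating proves the claim. ∎

**Proof of Theorem 4.1.** One of the two terms in (1) is at least $\Gamma/2$. Both are at most $\varepsilon m$, so $\varepsilon m\ge C/2$.

*Case 1: $\varepsilon^2m^2/k\ge\Gamma/2$.* Let $\beta=\varepsilon m/200$ and $d=\lceil10e^{2\beta}\rceil$. Every task has distribution $P_\theta=\mathcal N(\theta,I_d)$. Given the promise $\max_h\theta_h\ge2$, the goal is to output an index $h$ with $\theta_h\ge1$.

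For the upper bound, one task runs the exponential mechanism. The score of $h$ is the number of records $x$ with $x_h\ge3/2$. Its mean exceeds $0.69m$ if $\theta_h\ge2$ and is below $0.31m$ if $\theta_h<1$. All scores are within $0.09m$ of their means except with probability $2de^{-0.0162m}$. In that case the mechanism fails with probability at most $de^{-0.1\varepsilon m}$. The sum is below $0.1$ for large $C$.

For the lower bound, let $\Delta=\beta/(2k)\le1$. Let $p_h(\theta)$ be the probability that the local protocol outputs $h$, defined for all $\theta$. Fix $\theta$ and take $\mu=P_\theta^k$ and $\mu_h=P_{\theta+\Delta\mathbf e_h}^k$.

Under $\mu$, the functions $d\mu_h/d\mu-1$ are independent, with mean zero and variance $e^{k\Delta^2}-1$. By Bessel's inequality, (5) holds for counting measure with $\lambda=e^{k\Delta^2}$. Lemma B.1 gives
$$\sum_hp_h(\theta+\Delta\mathbf e_h)\le24Ne^{\varepsilon_0+k\Delta^2}.$$

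Now draw the $\theta_h$ independently from the exponential law of rate $\beta$. The promise holds with probability at least $1-e^{-10}$. So the output $\hat h$ has $\theta_{\hat h}\ge\Delta$ with probability at least $1/3$. Because the exponential law is memoryless,
$$\frac13\le\sum_h\mathbb E\big[p_h(\theta)\mathbf 1_{\theta_h\ge\Delta}\big]=e^{-\beta\Delta}\,\mathbb E\sum_hp_h(\theta+\Delta\mathbf e_h)\le24Ne^{\varepsilon_0-\beta^2/(4k)}.$$
This is the required bound.

*Case 2: $\varepsilon m\nu\ge\Gamma/2$.* Let $n=\lfloor\varepsilon m\nu/10\rfloor$. The goal is to find a secret $s\in\mathbb F_2^n$. Each task draws its own uniform $u\in\mathbb F_2^n$. Each of its records is $(u,\langle s,u\rangle)$ with probability $\nu$ and is blank otherwise. These tasks are $\nu$-similar.

For the upper bound, each of $n+5$ tasks runs the exponential mechanism on $\mathbb F_2^{n+1}$, scoring a point by its multiplicity. A task fails to release its labeled vector with probability at most $e^{-m\nu/8}+2^{n+1}e^{-\varepsilon m\nu/4}$. The vectors $u$ span $\mathbb F_2^n$ with probability at least $31/32$. For large $C$, Gaussian elimination thus finds $s$ with probability $0.9$.

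For the lower bound, let $\mu_s$ be the law of a dataset of size $k$. Let $\mu$ be its law when the task's label $y$ is an independent uniform bit. Then $d\mu_s/d\mu-1$ is zero on the all-blank dataset and equals $(-1)^{y+\langle s,u\rangle}$ otherwise. These functions are orthogonal, with mean zero and norm at most 1. So (5) holds for counting measure with $\lambda=1$, and Lemma B.1 gives $2^{n-1}\le2+22Ne^{\varepsilon_0}$. ∎

## C Proof of the Separation for Short Records

The labeling is an algebraic shift system of the kind introduced by Ledrappier (1978). It lets a short record describe exponentially many labels.

**Setting C.1.** Choose a large constant $C_1$, then a small constant $c_1$, and then a sufficiently large $C$ in Theorem 4.2. Put
$$m_0=\lfloor\varepsilon m/2\rfloor,\qquad L=\lceil C_1\sqrt{k\Lambda}\rceil,\qquad r=\lfloor c_1m_0^2/\Lambda^4\rfloor,$$
$$n=\lceil2r\log_2(8L+1)\rceil+10,\qquad \ell=6Lr+n.$$
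Fix a prime $q\in(r,2r]$. For $v\in\mathbb Z^r$ define the rational function
$$G_v=\prod_{j=1}^r(X-j)^{v_j}\in\mathbb F_q(X).$$

An instance is an $\mathbb F_q$-linear map $\varphi:\mathbb F_q(X)\to\mathbb F_q$. It labels each $v$ by
$$y_\varphi(v)=\big(\varphi(G_vX^i)\big)_{0\le i<n}.$$
To draw a record from $P_\varphi$, draw $g\sim\mathcal N(0,kI_r)$, set $v=\lfloor g\rfloor$ coordinatewise, and output
$$x=\big(\varphi(G_vX^i)\big)_{0\le i<\ell}\in\mathbb F_q^\ell.$$

Regard any $x\in\mathbb F_q^\ell$ as a linear functional on polynomials of degree below $\ell$. Let $W=\{0,\dots,6L\}^r$, with center $o=(3L,\dots,3L)$. For $e\in W$ put
$$\mathrm{lab}(x,e)=\big(x(G_eX^i)\big)_{0\le i<n}.$$
A record drawn with shift $v$ satisfies $\mathrm{lab}(x,e)=y_\varphi(v+e)$.

An answer $h\in\mathbb F_q^n$ is **acceptable** if, with probability at least $1/2$ over $x\sim P_\varphi$, it equals $\mathrm{lab}(x,e)$ for some $e\in W$. We promise that $y_\varphi$ is injective on $\{-L,\dots,7L\}^r$. The hypothesis of Theorem 4.2 gives $\ell=O(rL)=O(m^3)$, so records and answers have the stated length.

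A *uniform* $\varphi$ has independent uniform values on a basis of $\mathbb F_q(X)$, and hence on every linearly independent family. For uniform $\varphi$, each $y_\varphi(v)$ is uniform. So is $y_\varphi(v)-y_\varphi(v')$ for $v\ne v'$, since $G_v-G_{v'}\ne0$. It follows that:

- The promise fails with probability at most $(8L+1)^{2r}q^{-n}\le2^{-10}$.
- By Markov's inequality, a fixed $h$ is acceptable with probability at most $2|W|q^{-n}\le2^{-9}$.

**Lemma C.1.** *An $(\varepsilon,\delta)$-DP algorithm with $m$ records outputs an acceptable answer with probability $0.9$ on every promised instance.*

*Proof.* By subsampling, it suffices to give a $(1,\delta)$-DP algorithm with $m_0$ records. We use propose-test-release (Dwork and Lei, 2009).

Let $\delta_1=\delta/100$ and $R=\lceil2\log(1/\delta_1)\rceil=O(\Lambda)$. Then $m_0\ge10R$. Also, since $m_0\le k$ and $r\le k^2$, any $m_0+1$ draws from $\mathcal N(0,kI_r)$ all lie in $[-L,L]^r$ except with probability $\delta_1$.

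Call a set $I$ of record indices *aligned* if there are integer vectors $v_a\in[-L,L]^r$, for $a\in I$, such that
$$\mathrm{lab}(x_a,e)=\mathrm{lab}(x_b,e')\iff v_a+e=v_b+e'\qquad(a,b\in I;\ e,e'\in W).$$
Subsets of aligned sets are aligned. Moreover, $x_a$ and $x_b$ alone determine $v_a-v_b$. Indeed, $o+v_a-v_b$ is the unique $e\in W$ with $\mathrm{lab}(x_b,e)=\mathrm{lab}(x_a,o)$.

Let $\omega$ be the fewest indices whose removal leaves an aligned set. It has sensitivity 1. The algorithm proceeds as follows.

1. Add Laplace noise of scale 2 to $\omega$. If the result exceeds $R$, output $\bot$.
2. Choose a largest aligned set $I$, witnesses $v_a$ with average $\bar v$, and any $a\in I$. Draw $\xi\sim\mathcal N(0,kI_r)$ and output
$$\mathrm{lab}\big(x_a,\ o+\lfloor\bar v-v_a+\xi\rfloor\big).\tag{6}$$

If (6) is undefined, the output is $\bot$. When $\|\xi\|_\infty\le L$, expression (6) is defined and does not depend on $a$. Changing $a$ therefore changes its law by at most $\delta_1$ in total variation.

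*Privacy.* Consider neighboring datasets. If either has $\omega>2R$, both have $\omega\ge2R$. Both then output $\bot$ except with probability $\delta_1$.

Otherwise, let $I,I'$ be the chosen sets, and let $I_0$ be their intersection with the changed index removed. Each of $I,I'$ has at least $m_0/2$ elements, of which at most $2R+1$ lie outside $I_0$. Use a common $a\in I_0$ in (6). The offsets $v_b-v_a$ agree on $I_0$ for the two datasets. Averaging over $I_0$ instead of $I$ or $I'$ changes each coordinate by at most $12RL/m_0$. So the two vectors $\bar v-v_a$ are at Euclidean distance at most
$$24RL\sqrt r/m_0=O\big(C_1\sqrt{c_1k/\Lambda}\big).$$
For small $c_1$, adding $\xi$ makes them $(1/2,\delta_1)$-indistinguishable. Expression (6) applies the same function to both noisy vectors. Accounting for the choice of $a$ and composing with the test gives $(1,4\delta_1)$-indistinguishability.

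*Accuracy.* Except with probability $2\delta_1$, all true shifts and $\xi$ lie in $[-L,L]^r$, the promise gives $\omega=0$, and the test passes. The output is then $y_\varphi(o+w)$ for some $w$ with $\|w\|_\infty\le2L$. Every record whose shift lies in $[-L,L]^r$ contains this label, so it is acceptable. ∎

The next lemma shows that one unknown bit of shift in each of many directions destroys almost all correlation. Its test function is the one used to prove the discrete Hardy inequality.

**Lemma C.2.** *Let $J\subseteq[r]$, and let $b$ be uniform on $\{0,1\}^J$ and zero elsewhere. Let $\varphi$ be uniform and independent of $b$. Put $Z=(\varphi(G_bX^i))_{0\le i<\ell'}$. For every real function $F$,*
$$\operatorname{Var}\mathbb E[F(Z)\mid\varphi]\le\exp\left(-\frac{|J|^3}{16(\ell'+r)^2}\right)\operatorname{Var}F(Z).$$

*Proof.* The vector $Z$ is uniform on $\mathbb F_q^{\ell'}$. Assume $F$ has mean zero, and let $\chi(a)=e^{2\pi\mathrm ia/q}$. Fourier expansion gives
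$$F(Z)=\sum_p\hat F(p)\,\chi(\varphi(G_bp)),\qquad \operatorname{Var}F(Z)=\sum_p|\hat F(p)|^2,$$
where $p$ ranges over nonzero polynomials of degree below $\ell'$. The functions $\varphi\mapsto\chi(\varphi(f))$, for $f\in\mathbb F_q(X)$, are orthonormal. Hence, with $b'$ an independent copy of $b$,
$$\operatorname{Var}\mathbb E[F(Z)\mid\varphi]=\sum_{p,p'}\hat F(p)\overline{\hat F(p')}\,H(p,p'),\qquad H(p,p')=\Pr[G_{b-b'}\,p=p'].$$
The matrix $H$ is symmetric and nonnegative. It remains to bound its norm.

Let $d_j(p)$ be one plus the multiplicity of $j$ as a root of $p$. Set $\psi(p)=\prod_{j\in J}\sqrt{d_j(p)}>0$. The inequality $\sqrt{1-y}+\sqrt{1+y}\le2-y^2/4$ on $[0,1]$ gives
$$\begin{aligned}
(H\psi)(p)&\le\prod_{j\in J}\frac{\sqrt{d_j(p)-1}+2\sqrt{d_j(p)}+\sqrt{d_j(p)+1}}4\\
&\le\psi(p)\exp\Big(-\frac1{16}\sum_{j\in J}d_j(p)^{-2}\Big).
\end{aligned}$$
In the first line we dropped the degree restriction on $p'$, which only adds nonnegative terms.

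A nonzero polynomial has at most as many roots as its degree, so $\sum_{j\in J}d_j(p)\le\ell'+r$. By convexity, $\sum_{j\in J}d_j(p)^{-2}\ge|J|^3/(\ell'+r)^2$. The Schur test now gives the claimed bound on $\|H\|$. ∎

**Lemma C.3.** *Let $\varphi$ be uniform and $D\sim P_\varphi^k$. For every real function $F$,*
$$\operatorname{Var}\mathbb E[F(D)\mid\varphi]\le3e^{-cr/L^2}\operatorname{Var}F(D).$$

*Proof.* Let $g_1,\dots,g_k$ be the Gaussian vectors behind the records. Their mean $\bar g\sim\mathcal N(0,I_r)$ is independent of the residuals $g_a-\bar g$.

The standard normal density exceeds $0.2$ on $[-1,1]$. It is therefore a mixture that gives weight $0.4$ to the uniform law on $[-1,1)$. That law is the sum of a uniform point of $[-1,0)$ and an independent fair bit. So we can generate $\bar g=u+b$ as follows. A set $J$ contains each coordinate independently with probability $0.4$. Given $(J,u)$, the vector $b$ is uniform on $\{0,1\}^J$ and zero elsewhere.

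Let $Y$ consist of $J$, $u$ and the residuals. It is independent of $\varphi$. The shift of record $a$ is $v_a=v_a^0+b$, where $v_a^0=\lfloor u+g_a-\bar g\rfloor$ is determined by $Y$. Let $v_*$ be the coordinatewise minimum of the $v_a^0$, and put
$$\ell'=\ell+\max_a\|v_a^0-v_*\|_1.$$
Each $G_{v_a^0-v_*}$ is a polynomial. Thus, given $Y$, the whole dataset is a fixed function of $(\varphi(G_{v_*}G_bX^i))_{i<\ell'}$. The map $\varphi\mapsto\varphi(G_{v_*}\,\cdot)$ is a bijection preserving the uniform law. Lemma C.2 yields
$$\operatorname{Var}_\varphi\mathbb E[F\mid\varphi,Y]\le\lambda(Y)\operatorname{Var}(F\mid Y),\qquad \lambda(Y)=e^{-|J|^3/(16(\ell'+r)^2)}.$$
By Minkowski's inequality and Cauchy–Schwarz,
$$\operatorname{Var}\mathbb E[F\mid\varphi]\le\Big(\mathbb E_Y\sqrt{\lambda(Y)\operatorname{Var}(F\mid Y)}\Big)^2\le\mathbb E\lambda(Y)\cdot\operatorname{Var}F.$$

It remains to bound $\mathbb E\lambda(Y)$. By Hoeffding's inequality, $|J|\ge r/5$ except with probability $e^{-0.08r}$. The variables $S_j=\max_a|g_{a,j}|$ are independent and satisfy $\mathbb Ee^{S_j^2/(4k)}\le\sqrt2\,k$. Hence
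$$\Pr\Big[\sum_jS_j^2>rL^2\Big]\le(\sqrt2\,k)^re^{-rL^2/(4k)}\le e^{-r}.$$
Outside this event, $\ell'\le\ell+\sum_j(2S_j+1)\le\ell+3rL=O(rL)$. Since $\lambda(Y)\le1$ always, we obtain $\mathbb E\lambda(Y)\le e^{-cr/L^2}+e^{-0.08r}+e^{-r}$. Taking $c\le0.08$ finishes the proof. ∎

**Proof of Theorem 4.2.** The first claim is Lemma C.1. For the second, let $\rho$ be the law of a uniform $\varphi$, and take $\mu_\varphi=P_\varphi^k$ and $\mu=\mathbb E_\varphi\mu_\varphi$. The record space is finite, so $\mu_\varphi\ll\mu$ for almost every $\varphi$. Lemma C.3 is condition (5) with $\lambda=3e^{-cr/L^2}$.

Let $E_\varphi$ be the event that the output is acceptable for $\varphi$. Since $\mathbb P_0$ does not depend on $\varphi$, Setting C.1 gives $\int\mathbb P_0(E_\varphi)\,d\rho\le2^{-9}$. A protocol that succeeds with probability $1/2$ on every promised instance therefore satisfies, by Lemma B.1,
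$$\tfrac12(1-2^{-10})\le2^{-8}+66\,Ne^{\varepsilon_0-cr/L^2}.$$
As $r/L^2=\Theta(\varepsilon^2m^2/(k\Lambda^5))$, the theorem follows. ∎
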